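# A Threshold at Condition Number $3+2\sqrt2$ for Meeting the BASSO Subregion Assumption within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-in-dimension bound for Branching Adaptive Surrogate Search Optimization (BASSO) rests on an assumption about its subregion probabilities. We ask when a black-box method can meet this assumption at every evaluation and still be fast. We consider uniform sampling within subregions, and smooth strongly convex functions with condition number $\kappa$ in dimension $d$. If $\kappa>3+2\sqrt2$, every implementation has an instance on which, with overwhelming probability, it violates the assumption by an exponential factor or uses exponentially many evaluations. If $\kappa<3+2\sqrt2$, $d$ is large, the curvature bounds are known and the minimizer is well inside the domain, an explicit implementation meets the assumption within a dimension-free factor and uses $O(d\ln(1/\epsilon))$ evaluations, with high probability. The same threshold holds, with no factor, for methods that sample uniformly from a region containing the minimizer. With axis-parallel boxes, the assumption requires exponentially many boxes or evaluations for every fixed $\kappa>1$.

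**Keywords:** Black-box optimization, Adaptive random search, Lower bounds, Partitioning, Boltzmann distribution

## 1 Introduction

Random search is widely used for black-box optimization, and its usefulness in high dimensions depends on how well the sampling distribution can follow the level sets of the objective. Pure Adaptive Search [2], Hesitant Adaptive Search (HAS) [3] and Annealing Adaptive Search [4] show that ideal sampling distributions give iteration counts that are linear in dimension. Attempts to realize the ideal include sampling uniformly from a region that encloses the improving set [5] and Markov chain sampling [6].

Maneekul, Zabinsky and Pedrielli [1] brought partitioning and surrogate models into this theory. Their framework, BASSO, comes with the bound
$$E[N]\le 1+\frac dB\ln\frac{LD}{\epsilon}\tag{1}$$
on the number of evaluations needed to reach accuracy $\epsilon$. Here $L$ is a Lipschitz constant, $D$ is the diameter of the domain, and $B$ is a lower bound on the bettering probability. The bound needs a ratio inequality for the subregion probabilities (Assumption 1) and, if surrogates are used, a dominance condition for them (Assumption 2). All four subregion rules tested in [1] violate Assumption 1 at times, and closing the gap between theory and implementation is left open.

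For general Lipschitz functions the gap cannot be closed, since every method needs exponentially many evaluations [7]. For smooth strongly convex functions with fixed condition number $\kappa$, finite differences need only $O(d\ln(1/\epsilon))$ evaluations; see [8] for recent bounds. An exponential cost on this class must therefore come from the assumption. This leads to the question: *on which easy problems can Assumption 1 be met without losing linearity?*

Our main contribution is an answer for uniform sampling within subregions, up to a constant factor in the assumption. The critical condition number is $\kappa_c=3+2\sqrt2$.

- Above $\kappa_c$, no rule can both respect the assumption and finish in subexponential time (Theorem 1).
- Below $\kappa_c$, a rule that branches along spheres respects it within a constant factor and has linear cost, when $d$ is large and the minimizer is well inside the domain (Theorem 5).

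The second statement rests on a geometric result: the fraction of a level set that lies in a suitably centered ball is non-increasing in the level, within a dimension-free factor (Theorem 4).

Our second contribution concerns the other ingredients of BASSO. With axis-parallel boxes, the lower bound holds for every $\kappa>1$, unless there are exponentially many boxes (Theorem 2). Surrogates that always satisfy Assumption 2 do not help above $\kappa_c$, if the domain is a ball and the minimizer may lie anywhere in it (Theorem 3).

The closest lower bound we know is by Balkanski and Singer [9], who show that convex minimization from samples of a fixed distribution needs exponentially many samples. Our searches are fully adaptive. Hiding a random direction is a standard device, used for example with inexact oracles in [10]. Anikin et al. [11] find sharp conditions under which particular sign-based box rules retain the minimizer, whereas our lower bounds cover all rules. Our algorithm is a form of graduated optimization [12] with a smoothed-gradient estimator in the style of [13]. What is new about it is the sampling guarantee.

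Section 2 gives the framework and the algorithm, Section 3 the analysis, and Section 4 the conclusion. Quoted results are stated in Appendix A.

## 2 BASSO and Its Sampling Conditions

### 2.1 Framework

We consider
$$\min_{x\in S}f(x),\tag{P}$$
where $d\ge2$ and $S\subset\mathbb R^d$ is compact and contains the unit ball. The minimizer is $x_*$, and the minimum and maximum values are $y_*$ and $y^*$. We write $v(\cdot)$ for volume, $\mathcal B(c,r)$ for a closed Euclidean ball, and $\omega_d=v(\mathcal B(0,1))$. Let
$$K_y=\{x\in S:f(x)\le y\},\qquad f_0(x)=|x|^2/2.$$

For $\kappa>1$ put $\eta=(\kappa-1)/(\kappa+1)$. The class $\mathcal F_\kappa$ consists of the $C^1$ functions on $\mathbb R^d$ with $|x_*|\le1$ for which
$$\phi(x)=\nabla f(x)-x\quad\text{is $\eta$-Lipschitz.}$$
Equivalently, $f$ is $(1-\eta)$-strongly convex and $(1+\eta)$-smooth, with $|x_*|\le 1$. Note that $\kappa=\kappa_c$ corresponds to $\eta=1/\sqrt2$.

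A *search* draws its $k$th point $X_k$ from a law $Q_k$ on $S$. This law depends measurably on the earlier points, their exact values, and internal random numbers. In BASSO with uniform sampling, $Q_k$ selects a subregion $\sigma_i$ of the current partition with probability $\tilde p_i(t)$, where $t$ is the incumbent value, and is uniform on that subregion.

Let $Q^t$ be the law built from $\tilde p(t)$. Assumption 1 of [1] says that $Q^t(K_y)/Q^t(K_z)$ is non-increasing in $t$ whenever $y\le z$. The proofs in [1] also take $Q^{y^*}$ to be uniform on $S$, and we count this as part of the assumption. Define the mean sampling density $\rho_Q(y)=Q(K_y)/v(K_y)$.

**Condition A($M$).** For all $y_*<y\le z$, we have $\rho_Q(z)\le M\rho_Q(y)$.

Comparing $t$ with $y^*$ shows that Assumption 1 implies A(1). Conversely, if $Q$ satisfies A(1), then setting $Q^t=Q$ for all $t<y^*$ satisfies Assumption 1. Condition A($M$) can be rewritten as
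$$Q(K_y)\ge\frac{Q(K_z)}{M}\cdot\frac{v(K_y)}{v(K_z)}.$$
This is the comparison with one step of HAS that underlies (1), with the bettering probability divided by $M$. A constant $M\ge1$ therefore does not affect linearity.

We call $Q$ *localizing* if it is uniform on a set, chosen by the search, that contains $x_*$. This describes methods that prune without discarding the optimum and sample uniformly on what remains.

Let $\mathcal S_n$ be the event that, for some $k\le n$, $f(X_k)\le y_*+\epsilon$ and each of $Q_1,\dots,Q_k$ satisfies A($M$) or is localizing. Every evaluation is thus subject to the condition. This matches Step 1 of the framework analyzed in [1]. It excludes auxiliary evaluations, such as those used in the experiments of [1] to populate new subregions.

### 2.2 A Variation That Branches along Spheres

For $\kappa<\kappa_c$, set
$$\delta=\tfrac14\left(\tfrac1{\sqrt2}-\eta\right),\qquad\theta=\frac{\delta}{32},\qquad r_0=\frac{10}\delta,\qquad\mathcal B_*=\mathcal B(0,2/\delta).$$
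Let $J_0$ be the least integer with $3(3/4)^{J_0}<\delta/2$. The batch size $n$ is specified in Theorem 5.

**Step 0: Initialize.** Sample one point uniformly on $S$. Split $S$ along the boundary of $\mathcal B_*$. Set $c_0=0$ and $j=0$.

**Step 1: Branch.** Let $\mathcal B_j=\mathcal B(c_j,r_j)$, and stop if $\mathcal B_j\not\subseteq S$. Split the subregions along the boundary of $\mathcal B_j$.

**Step 2: Sample.** If $j\ge J_0$, choose $\tilde p$ so that the sampling law is uniform on $\mathcal B_j$, and draw $2n$ points. If $j<J_0$, choose $\tilde p$ so that the law is the equal mixture of the uniform laws on $\mathcal B_j$ and $\mathcal B_*$, and draw $8n$ points. In that case, label each point afterwards with a mixture component, drawn from its conditional law given the point. Keep the first $2n$ points labeled $\mathcal B_j$, and stop if there are fewer.

**Step 3: Update.** From these $2n$ points compute
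$$\hat g_j=\frac{d+2}{nr_j^2}\sum_{i=1}^n\big(f(X_i)-f(X_{n+i})\big)(X_i-c_j).$$
Set $c_{j+1}=c_j-\hat g_j$. Set $r_{j+1}=r_j$ if $j<J_0$, and $r_{j+1}=(1-\theta)r_j$ otherwise.

**Step 4: Evaluate stopping criterion.** Stop if $4r_j^2\le\epsilon$. Otherwise increment $j$ and go to Step 1.

The *localizing version* omits $\mathcal B_*$ and always draws $2n$ uniform points from $\mathcal B_j$.

## 3 Analysis

### 3.1 Lower Bounds

We first construct functions whose minimizer cannot be seen from most points outside a ball of radius $r$. When $\kappa>\kappa_c$, this ball can be smaller than the region in which the minimizer is hidden. The search must enter the small ball to learn anything, and the sampling condition forbids it to do so.

Fix $0<\gamma\le1$ and $r\ge r_\eta+4\gamma/\eta$, where $r_\eta=\sqrt{1-\eta^2}/\eta$. Put
$$z=r^2/2,\qquad V=(d/\gamma)\,\omega_dr^d,\qquad C_a=\{x:|a\cdot x|\le\gamma|x|\}.$$

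**Lemma 1.** *For $0<|a|\le1$ there is $f_a\in\mathcal F_\kappa$, measurable in $a$, with minimizer $a$ and minimum value $0$, such that:*

1. *$f_a=f_0$ on $\{x\in C_a:|x|\ge r\}$;*
2. *$\{f_a\le z\}$ contains $C_a\cap\mathcal B(0,r)$ and has volume at most $V$.*

**Proof:** Let
$$E_a=\{x:\ 2\eta|a\cdot x|+|a|^2\le\eta^2|x-a|^2\}.$$
Prescribe $h=0$ and $\nabla h=0$ on $E_a$, and $h(a)=-|a|^2/2$, $\nabla h(a)=-a$. For the two ordered pairs formed by $a$ and $x\in E_a$, the condition in (F1) reads
$$\pm\tfrac12a\cdot x\le\tfrac\eta4|x-a|^2-\tfrac1{4\eta}|a|^2,$$
which is the definition of $E_a$. Hence $h$ extends to $\mathbb R^d$ with an $\eta$-Lipschitz gradient. Set $f_a=f_0+h$, so that $f_a(a)=0$ and $\nabla f_a(a)=0$. For measurability, construct $h$ for one unit vector and obtain the others by reflection and by the scaling $h\mapsto|a|^2h(\cdot/|a|)$.

If $x\in C_a$ and $|x|\ge r$, then
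$$\eta^2|x-a|^2-2\eta|a\cdot x|-|a|^2\ge\eta^2|x|(|x|-4\gamma/\eta)-(1-\eta^2)\ge0.$$
So $x\in E_a$, which proves part 1.

For each unit vector $e\in C_a$ we have $f_a(\pm re)=z$ and $\nabla f_a(re)=re$. By convexity, $\{f_a\le z\}$ contains the segment $[-re,re]$ and lies in the half-space $x\cdot e\le r$.

Let $u=a/|a|$. The vectors $e\perp u$ confine the level set to a cylinder of radius $r$ about the axis $u$. The vectors $e=\pm\gamma u+\sqrt{1-\gamma^2}\,e'$, with $e'\perp u$ a unit vector and $e'\cdot x\ge0$, give $|x\cdot u|\le r/\gamma$. The volume is therefore at most $2\omega_{d-1}r^d/\gamma\le V$. ∎

Now let $a$ be random, with a density on the unit ball. Put $p=\sup_{|e|=1}P(|a\cdot e|>\gamma)$. Run the search on $f_0$, independently of $a$, and call this the *null run*. Let $Q_k$ and $X_k$ be its laws and points, and let $q_k$ be the density of the absolutely continuous part of $Q_k$.

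**Lemma 2.** *If $\epsilon<z$, the run on $f_a$ satisfies*
$$P(\mathcal S_n)\le np+\sum_{k=1}^nE\min\{1,MVq_k(a)\}.$$

**Proof:** Give both runs the same random numbers. By Lemma 1 they agree up to and including the first point drawn outside $\{x\in C_a:|x|\ge r\}$. No earlier point is $\epsilon$-optimal. Hence, on $\mathcal S_n$, there is $k\le n$ for which one of the following holds, with level sets taken for $f_a$:

- $X_k\notin C_a$;
- $X_k\in K_z$, and $Q_k$ satisfies A($M$) or is localizing.

The first event has probability at most $p$, since $X_k$ is independent of $a$.

For the second, note that for small $y>0$ the set $K_y$ lies between two balls about $a$ whose radii have ratio $\sqrt\kappa$. By Lebesgue's differentiation theorem, almost surely
$$\rho_{Q_k}(y)\to q_k(a)\quad\text{as }y\downarrow0.\tag{2}$$
Thus A($M$) gives $\rho_{Q_k}(z)\le Mq_k(a)$. If $Q_k$ is uniform on a set $A\ni a$, then almost surely $\rho_{Q_k}(z)\le1/v(A)=q_k(a)$. In both cases $Q_k(K_z)\le MVq_k(a)$. Given $a$ and the history, $X_k$ has law $Q_k$, and the bound follows. ∎

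We now show that linearity is lost above $\kappa_c$.

**Theorem 1.** *Let $\kappa>\kappa_c$. There is $c=c(\kappa)>0$ such that the following holds for all large $d$. For every search, every $\epsilon\le1/8$ and all $n,M\ge1$, some $f\in\mathcal F_\kappa$ has*
$$P(\mathcal S_n)\le nMe^{-cd}.$$

**Proof:** Since $\eta>1/\sqrt2$, we have $r_\eta<1$. Fix $r$ with $\max\{r_\eta,1/2\}<r<1$, and set $\gamma=\eta(r-r_\eta)/4$. Take $a$ uniform on the unit ball. Then $p\le2e^{-\gamma^2d/2}$ by the spherical cap bound, and $Eq_k(a)\le1/\omega_d$. Lemma 2 gives
$$P(\mathcal S_n)\le n\big(2e^{-\gamma^2d/2}+M(d/\gamma)r^d\big).$$
This is an average over $a$, so the bound holds for some $f_a$. ∎

Taking $n$ and $M$ of order $e^{cd/3}$ gives the statement in the abstract. In particular, suppose BASSO with uniform sampling satisfies Assumption 1 almost surely throughout $\mathcal F_\kappa$. Then $E[N]\ge e^{cd}/4$ on some instance, and (1) can hold there only if $B=O\big(de^{-cd}\ln(LD/\epsilon)\big)$.

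**Remark.** The violation does not depend on the limit $y\downarrow y_*$. Suppose $S\supseteq\mathcal B(0,2)$. Fix $y>0$ with $\varrho=\sqrt{2y/(1-\eta)}<1-r$, and take a uniformly random rotation of one function $f_a$ with $|a|=1$.

The convex set $K_y$ lies between the balls about $a$ of radii $\sqrt y$ and $\varrho$. Its surface area is thus at most $d\,v(K_y)/\sqrt y$. This also bounds the area of its intersection with any sphere about the origin, and such a sphere has radius at least $1-\varrho$ if it meets $K_y$. Therefore
$$E\rho_{Q_k}(y)\le\big[\sqrt y\,\omega_d(1-\varrho)^{d-1}\big]^{-1}.$$
Using this in place of (2) proves Theorem 1, with a smaller $c$, when A($M$) is imposed only at the single pair of levels $(y,z)$.

The implementations in [1] use axis-parallel boxes. For these the threshold drops to $\kappa=1$.

**Theorem 2.** *Let $\kappa>1$, $\alpha=\eta^2/8000$ and $\epsilon\le1$. Consider BASSO with uniform sampling, where every partition consists of at most $m$ axis-parallel boxes. For all $n,M\ge1$, some $f\in\mathcal F_\kappa$ has*
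$$P(\mathcal S_n)\le n\big(2m\,2^{-\alpha d}+Md\,2^{-d}\big).$$

**Proof:** Take $\gamma=1$ and $r=5/\eta$, so that $p=0$. Let $\ell=(\alpha d)^{-1/2}$. Let $a'$ have independent symmetric coordinates with $P(|a_i'|\le\ell w)=w^\alpha$ for $0\le w\le1$. Then $E|a'|^2=1/(\alpha+2)\le1/2$, so $P(|a'|\le1)\ge1/2$. Let $a$ be $a'$ conditioned on this event.

By concavity of $w^\alpha$, a coordinate of $a'$ falls in an interval of length $h$ with probability at most $(h/\ell)^\alpha$. So every box $\sigma$ satisfies
$$P(a\in\sigma)\le2\big(v(\sigma)/\ell^d\big)^\alpha.$$
Except with probability $2m2^{-\alpha d}$, the box of the null run that contains $a$ has volume above $(\ell/2)^d$. In that case $q_k(a)\le(2/\ell)^d$.

Since $\omega_d\le(2\pi e/d)^{d/2}$,
$$V\le d\,\ell^d(50\pi e\,\alpha/\eta^2)^{d/2}\le d(\ell/4)^d.$$
Lemma 2 completes the proof. ∎

We next allow surrogates. Read conditionally on the history, Assumption 2.1 of [1] says that, within each subregion, the surrogate is at least as likely as uniform sampling to reach any level below the incumbent. Together with A(1) for $\tilde p$, it implies that, until an $\epsilon$-optimal point is found,
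$$Q_k(K_y)\ge v(K_y)/v(S)\qquad(y_*<y\le y_*+\epsilon).\tag{3}$$
Let $N$ be the index of the first $\epsilon$-optimal point. Let $W_n$ count the indices $k\le\min\{n,N\}$ at which (3) fails.

**Theorem 3.** *Let $\kappa>\kappa_c$, $S=\mathcal B(0,1)$ and $\epsilon\le1/8$. There is $c=c(\kappa)>0$ such that, for all large $d$, every search and every $n$, some $f\in\mathcal F_\kappa$ has*
$$P(N\le n)\le E[W_n]+n^2e^{-cd}.$$

**Proof:** Choose $r$, $\gamma$ and $a$ as in Theorem 1. Let $T$ be the first index in the null run with $|X_k|<r$. Let $\mathcal E$ be the event that $X_k\notin C_a$ for some $k\le n$. Then $P(\mathcal E)\le np$ and $\{N\le n\}\subseteq\{T\le n\}\cup\mathcal E$.

Integrating $q_k$ over $S\setminus\mathcal B(0,r)$ gives
$$Q_k(\mathcal B(0,r))\le r^d+P_a\big(q_k(a)<1/\omega_d\big).$$
Summing over $k$,
$$P(T\le n)\le nr^d+\sum_{k\le n}P\big(T\ge k,\ q_k(a)<1/\omega_d\big).$$
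Outside $\mathcal E$, the $k$th event in the sum is, by (2), a failure of (3) counted by $W_n$. Hence $P(N\le n)\le E[W_n]+nr^d+(n^2+n)p$ on average over $a$. ∎

The minimizer in Theorem 3 must be allowed to range over the whole domain, because the proof compares its distribution with the uniform law in (3).

### 3.2 Linearity below the Threshold

Throughout this subsection $\kappa<\kappa_c$, and $c,C$ are positive constants depending only on $\kappa$. We use
$$1-\eta\ge\tfrac14,\qquad\eta+2\delta<\tfrac1{\sqrt2},\qquad1-\eta^2-2\delta\ge\tfrac12.$$
Let $Z\sim N(0,I/d)$ and $g_r(x)=E\nabla f(x+rZ)$. Call $\mathcal B(x,r)$ *balanced* if $|g_r(x)|<\delta r$ or $|\nabla f(x)|<\delta r$.

A balanced ball contains $x_*$ in its interior. To see this, place its center at $0$ and use $\phi(x_*)=-x_*$. In either case $|x_*|\le(\eta+\delta)\sqrt{|x_*|^2+r^2}$, so $|x_*|<r$.

We first study the tilted Boltzmann distributions $\pi_\lambda\propto e^{-f-\lambda f_0}$ on $\mathbb R^d$, for $\lambda\ge0$. A subscript $\lambda$ denotes moments under $\pi_\lambda$.

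**Lemma 3.** *Suppose $\phi$ is $\eta$-Lipschitz, $f$ is smooth with bounded derivatives of every order at least two, and $\mathcal B(0,r)$ is balanced. If $R^2:=E_\lambda|X|^2\ge r^2$, then $r^2\le9d/(1+\lambda)$, $E_\lambda|\nabla f|^2\le4R^2$, and*
$$\operatorname{Cov}_\lambda(f,f_0)\ge\delta\max\left\{\operatorname{Var}_\lambda f_0,\ \frac d{8(1+\lambda)^2}\right\}.$$

**Proof:** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to vector fields in $L^2(\pi_\lambda)$. For such a field $\psi$, write $\bar\psi$ for its mean and $\tilde\psi=\psi-\bar\psi$. Put $s=\|\tilde x\|$. Integration by parts gives $\bar\phi=-(1+\lambda)\bar x$ and $\langle\tilde x,\nabla f+\lambda x\rangle=d$. Hence
$$|\bar x|\le|\bar\phi|,\qquad\frac d{2+\lambda}\le s^2\le\frac{4d}{1+\lambda}.\tag{4}$$

*Consequences of balance.* We claim that
$$s\ge0.7r,\qquad\Theta:=\big(|\bar\phi|^2+\tfrac12\|\tilde\phi\|^2\big)^{1/2}\le(\eta+\delta)R.\tag{5}$$
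If $|\nabla f(0)|<\delta r$, then $\|\phi\|\le(\eta+\delta)R$. This gives $|\bar x|\le R/\sqrt2$, and (5) follows.

Otherwise $|E\phi(G)|<\delta r$, where $G=rZ$. Let $X=T(G)$, where $T$ is the optimal transport map onto $\pi_\lambda$. By (F2), applied to $T$ and to its inverse, $T$ is the gradient of a function with curvature bounds $b_1\le b_2$, where $b_2/b_1\le\sqrt\kappa\le1+\sqrt2$. Such a gradient satisfies
$$(b_1+b_2)(Tx-Tx')\cdot(x-x')\ge|Tx-Tx'|^2+b_1b_2|x-x'|^2.$$
Averaging over two independent copies of $G$,
$$E[X\cdot G]\ge\frac{s^2+b_1b_2r^2}{b_1+b_2}\ge\frac{2\sqrt{b_1b_2}}{b_1+b_2}\,sr\ge0.9\,sr.$$
Thus $E|X-G|^2\le\Delta^2:=R^2+r^2-1.8sr$, and $|\bar x|\le\eta\Delta+\delta r$.

Suppose $s<0.8r$. Then $\Delta>r/2$, so $|\bar x|<\Delta/\sqrt2$. Since $|\bar x|^2=R^2-s^2$, this reads $R^2-r^2<2s^2-1.8sr\le0$, a contradiction. Hence $s\ge0.8r$.

Now couple $X$ and $G$ through $T$ with probability $1/\sqrt2$, and independently otherwise. For this coupling,
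$$E|X-G|^2\le R^2+r^2-0.9\sqrt2\,sr\le R^2.$$
Put $\psi=\phi-E\phi(G)$ and $b^2=E|\psi(G)|^2$. By the Cauchy–Schwarz inequality,
$$\eta^2R^2\ge E|\psi(X)-\psi(G)|^2\ge|\bar\psi|^2+\|\tilde\phi\|^2+b^2-\sqrt2\,b\|\tilde\phi\|\ge|\bar\psi|^2+\tfrac12\|\tilde\phi\|^2.$$
Since $|\bar\phi-\bar\psi|<\delta r$, this proves (5).

The bound on $r^2$ follows from (4) and (5). Also $\|\phi\|\le\sqrt2\,\Theta\le R$, so $\|\nabla f\|\le2R$.

*The covariance.* Let $H=\nabla^2f$, and let $w$ be the field given by (F3) for the potential $f+\lambda f_0$. Then
$$\Gamma:=\operatorname{Cov}_\lambda(f,f_0)=\langle\nabla f,w\rangle,\qquad\operatorname{Var}_\lambda f_0=\langle x,w\rangle.$$
Test (F3) against $x$ and integrate by parts. Then test it against $w$ and use the Poincaré inequality. This gives
$$R^2=\Gamma+\langle Hw,x\rangle+2\lambda\langle w,x\rangle,\tag{6}$$
$$\langle x,w\rangle\ge\langle Hw,w\rangle+\lambda\|w\|^2+(\tfrac14+\lambda)\|\tilde w\|^2.\tag{7}$$
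Define
$$k=\frac{\langle x,w\rangle}{R\|w\|}\in(0,1],\qquad A=\frac{\|Hw\|}{\|w\|},\qquad\nu=\frac{\|\tilde w\|^2}{\|w\|^2}.$$
The inequality $\|Hw-w\|\le\eta\|w\|$ gives $\langle Hw,w\rangle\ge\frac12(A^2+1-\eta^2)\|w\|^2$.

Suppose that $\Gamma<\delta R\|w\|$. Then (6) gives $R/\|w\|\le\delta+A+2\lambda k$, and (7) becomes
$$\delta+kA+2\lambda k^2\ge\tfrac12(A^2+1-\eta^2)+\lambda+(\tfrac14+\lambda)\nu.$$
Using $kA\le(k^2+A^2)/2$, we obtain
$$(\tfrac12+2\lambda)k^2\ge(\tfrac14+\lambda)(1+\nu),$$
that is, $k^2\ge(1+\nu)/2$. On the other hand,
$$|\langle\phi,w\rangle|\le|\bar\phi||\bar w|+\|\tilde\phi\|\|\tilde w\|\le\Theta\|w\|\sqrt{1+\nu}.$$
With (5), this yields
$$\Gamma=\langle x,w\rangle+\langle\phi,w\rangle\ge\big(\tfrac1{\sqrt2}-\eta-\delta\big)R\|w\|=3\delta R\|w\|,$$
a contradiction.

Therefore $\Gamma\ge\delta R\|w\|\ge\delta\operatorname{Var}_\lambda f_0$. Finally, (6) and $\|\nabla f\|\le2R$ give $\|w\|\ge R/(4+2\lambda)$. Together with (4), this gives $\Gamma\ge\delta d/(8(1+\lambda)^2)$. ∎

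We now pass from Boltzmann distributions to level sets.

**Theorem 4.** *Let $\kappa<\kappa_c$. There are $M_0$ and $d_0$, depending only on $\kappa$, such that the following holds for $d\ge d_0$. Suppose $\phi$ is $\eta$-Lipschitz and $\mathcal B$ is a balanced ball. With level sets taken in $\mathbb R^d$, let*
$$h(y)=\frac{v(\{f\le y\}\cap\mathcal B)}{v(\{f\le y\})}.$$
*Then $h(z)\le M_0h(y)$ for all $y_*<y\le z$.*

**Proof:** Let $\mathcal B=\mathcal B(0,r)$. Convolving $f$ with a narrow Gaussian preserves the hypotheses, and the volumes converge as its width tends to zero. So we may assume the smoothness required in Lemma 3.

Write $h=F_{\mathcal B}/F$ for the two volumes. Both are positive and log-concave on $(y_*,\infty)$, by the Brunn–Minkowski inequality. We prove that, wherever both are differentiable,
$$h'(y)>0\quad\Longrightarrow\quad h(y)\ge1/M_0.\tag{8}$$
Then the locally Lipschitz function $\min\{h,1/M_0\}$ is non-increasing. It lies between $h/M_0$ and $h$, so the theorem follows.

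*Reduction to a Boltzmann probability.* Suppose $h'(y)>0$, and let $\beta=(\ln F_{\mathcal B})'(y)>0$. Replacing $f$, $r$, $y$ by $\beta f(\cdot/\sqrt\beta)$, $\sqrt\beta\,r$, $\beta y$ preserves the hypotheses. So assume $\beta=1$.

Let $X\sim\pi_0$, let $\xi$ be an independent standard exponential variable, and put $Y=f(X)+\xi$. The density of $Y$ is $p(u)\propto F(u)e^{-u}$. Its density given $X\in\mathcal B$ is $p_{\mathcal B}(u)\propto F_{\mathcal B}(u)e^{-u}$. Both are log-concave, and both have variance at most $d+1$ by (F4).

The point $y$ is a mode of $p_{\mathcal B}$, and $p$ has a mode at or below $y$. By (F5),
$$E_0[f\mid\mathcal B]\ge E_0f-2\sqrt{3(d+1)}\ge E_0f-5\sqrt d.\tag{9}$$
Conditioning on $\mathcal B$ multiplies the variance of $Y$ by at most $1/\pi_0(\mathcal B)$. So (F5) also gives
$$h(y)=\pi_0(\mathcal B)\,\frac{p_{\mathcal B}(y)}{p(y)}\ge\frac{\pi_0(\mathcal B)^{3/2}}{\sqrt{12}}.$$
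It remains to deduce $\pi_0(\mathcal B)\ge c$ from (9).

*Bounding the probability.* Under each $\pi_\lambda$, the distribution function of $f_0(X)$ is continuous and log-concave. Evaluated at $f_0(X)$, its logarithm has mean $-1$. Jensen's inequality therefore gives $\pi_\lambda(f_0\le E_\lambda f_0)\ge1/e$.

Put $t=r^2/2$. If $E_0f_0\le t$, we are done. Otherwise choose $\lambda>0$ with $E_\lambda f_0=t$, which is possible because $E_\lambda f_0$ decreases continuously to zero. Let $\ell=\sqrt d\,\lambda/(1+\lambda)$. Lemma 3 applies at every $u\in[0,\lambda]$, and $\frac d{du}E_ug=-\operatorname{Cov}_u(g,f_0)$. Integrating,
$$E_0f-E_\lambda f\ge\delta\max\big\{E_0f_0-t,\ \ell\sqrt d/8\big\}.\tag{10}$$
Lemma 3 and the Poincaré inequality also give $\lambda^2\operatorname{Var}_\lambda f_0\le36\ell^2$ and $\operatorname{Var}_\lambda f\le144d$.

Under $\pi_\lambda$, the variable $Y'=\lambda f_0(X)+\xi$ has a log-concave density, proportional to $e^{-u}\pi_0(\lambda f_0\le u)$. Its value at $\lambda t$ is
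$$\zeta=E_\lambda\big[e^{\lambda(f_0-t)}\mathbf 1_{\mathcal B}\big].$$
We have $P(Y'\le\lambda t)=\pi_\lambda(\mathcal B)-\zeta\ge1/e-\zeta$. Since $EY'>\lambda t$, we also have $P(Y'\ge\lambda t)\ge1/e$. The standard deviation of $Y'$ is at most $1+6\ell$. By (F5),
$$\zeta\ge\frac{1/e-\zeta}{\sqrt{12}\,(1+6\ell)},\qquad\text{so}\qquad\zeta\ge\frac c{1+\ell}.$$

The density of $\pi_0(\cdot\mid\mathcal B)$ with respect to $\pi_\lambda$ is at most $1/\zeta$. Hence $E_0[f\mid\mathcal B]-E_\lambda f\le\sqrt{144d/\zeta}$. With (9),
$$E_0f-E_\lambda f\le C\sqrt{d(1+\ell)}.$$
Comparing this with (10) gives $\ell\le C$, and then $E_0f_0-t\le C\sqrt d$. For large $d$, it also gives $\lambda\le C/\sqrt d$. By Jensen's inequality,
$$\pi_0(\mathcal B)=\zeta\,E_0e^{-\lambda(f_0-t)}\ge\zeta\,e^{-\lambda(E_0f_0-t)}\ge c.$$
This proves (8). ∎

We can now analyze the variation of Section 2.2.

**Theorem 5.** *Let $1<\kappa<\kappa_c$. There are $C$, $M$ and $d_0$, depending only on $\kappa$, such that the following holds. Let $d\ge d_0$, $S\supseteq\mathcal B(0,1+50/\delta)$, $f\in\mathcal F_\kappa$, $0<\epsilon\le1/2$ and $t\ge0$. Run the variation with $n=\lceil C_1(d+t)\rceil$, for a sufficiently large $C_1=C_1(\kappa)$. With probability at least $1-Ce^{-t}\ln(1/\epsilon)$:*

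1. *it finds an $\epsilon$-optimal point within $C(d+t)\ln(1/\epsilon)$ evaluations;*
2. *it creates at most $C\ln(1/\epsilon)$ subregions;*
3. *every sampling law satisfies A($M$).*

*The localizing version satisfies parts 1 and 2, and all of its sampling laws are localizing, with the same probability bound.*

**Proof:** *Accuracy of one stage.* Suppose $x_*\in\mathcal B_j$, and let $U$ be uniform on the unit ball. Integration by parts gives
$$E\hat g_j=\frac{d+2}{r_j}E[f(c_j+r_jU)\,U]=E\nabla f(c_j+r_jU'),$$
where $U'$ has density proportional to $(1-|u|^2)_+$. Since $E|U'|^2=d/(d+4)$, coupling $U'$ and $Z$ along a common direction gives
$$E|U'-Z|\le\frac4{d+4}+\sqrt{2/d}.$$
So $|E\hat g_j-g_{r_j}(c_j)|\le\theta r_j/2$ for large $d$.

The map $u\mapsto f(c_j+r_ju)$ is $4r_j^2$-Lipschitz on the unit ball. By (F6), each one-dimensional projection of each of the $n$ terms averaged in $\hat g_j$ has subexponential norm $O(r_j)$. Apply Bernstein's inequality on a $1/2$-net of the sphere with at most $5^d$ points. For large $C_1$,
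$$|\hat g_j-g_{r_j}(c_j)|\le\theta r_j\tag{11}$$
except with probability $e^{-t}$. A mixture stage yields fewer than $2n$ usable points with probability at most $e^{-n}$, by Hoeffding's inequality.

There are $O(\ln(1/\epsilon))$ stages. We now assume that none fails. The next step shows by induction that the hypothesis $x_*\in\mathcal B_j$ persists.

*The balls contain $x_*$.* Initially $|c_0-x_*|\le(1-\delta)r_0$. We have
$$c_j-g_{r_j}(c_j)-x_*=\phi(x_*)-E\phi(c_j+r_jZ).$$
So $x_*\in\mathcal B_j$ and (11) imply
$$|c_{j+1}-x_*|\le\eta\sqrt{|c_j-x_*|^2+r_j^2}+\theta r_j\le(\sqrt2\,\eta+\theta)r_j\le(1-\delta)r_{j+1}.$$
Thus
$$\mathcal B(x_*,\delta r_j)\subseteq\mathcal B_j\subseteq\mathcal B(x_*,2r_j)\subseteq S.$$
Every point of the last ball has $f-y_*\le4r_j^2\le\epsilon$, which proves part 1 and the localizing property.

These inclusions also give a constant $k_0$ such that $\mathcal B_{j'}\subseteq\mathcal B_j$ whenever $j'\ge j+k_0$. The last ball that contains a point therefore determines its membership in all but at most $k_0+1$ of the balls, counting $\mathcal B_*$. This proves part 2.

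*The balls become balanced.* Let $e_j=|g_{r_j}(c_j)|/r_j$, so that $e_0\le3$. We have
$$g_{r_{j+1}}(c_{j+1})=\big(g_{r_j}(c_j)-\hat g_j\big)+E\big[\phi(c_{j+1}+r_{j+1}Z)-\phi(c_j+r_jZ)\big].$$
By (11),
$$e_{j+1}\le\frac{\eta e_j+3\theta}{1-\theta}\le\tfrac34e_j+4\theta.$$
Hence $e_j\le3(3/4)^j+\delta/2$, and $\mathcal B_j$ is balanced for $j\ge J_0$. The ball $\mathcal B_*$ is balanced because $|\nabla f(0)|<2$.

*The sampling condition.* Let $\mathcal B$ be a balanced ball of radius $r\le r_0$, and let $\hat y=\max_{\mathcal B}f$. Then
$$\{f\le\hat y\}\subseteq\mathcal B(x_*,2\sqrt\kappa\,r)\subseteq\mathcal B(x_*,5r)\subseteq S.$$
For the uniform law $Q$ on $\mathcal B$, Theorem 4 controls $\rho_Q$ up to level $\hat y$. Above that level, $\rho_Q(y)=1/v(K_y)$ is non-increasing. So $Q$ satisfies A($M_0$).

For a mixture stage, let $Q_*$ and $Q'$ be the uniform laws on $\mathcal B_*$ and $\mathcal B_j$, and let $\hat y=\max_{\mathcal B_*}f$. The radius $r_0$ of $\mathcal B_j$ is five times that of $\mathcal B_*$, so $v(\mathcal B_j)\ge v(K_{\hat y})$. For $y\le\hat y$,
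$$\rho_{Q'}(y)\le1/v(\mathcal B_j)\le\rho_{Q_*}(\hat y)\le M_0\rho_{Q_*}(y).$$
For $y\ge\hat y$ we have $\rho_{Q'}(y)\le\rho_{Q_*}(y)$, because $Q_*(K_y)=1$. The mixture therefore satisfies A($M_0(M_0+1)$). The uniform law in Step 0 satisfies A(1). ∎

Theorems 1 and 5 combine into the following dichotomy.

**Corollary 1.** *Fix $\epsilon\le1/8$ and $\kappa\ne\kappa_c$, and let $S$ be a ball about the origin whose radius is a sufficiently large constant. Consider the least $n$ for which some search, on every $f\in\mathcal F_\kappa$ and with probability at least $2/3$, finds an $\epsilon$-optimal point within $n$ evaluations using only localizing laws. This number is $O(d)$ if $\kappa<\kappa_c$, and $e^{\Omega(d)}$ if $\kappa>\kappa_c$. The same holds with "localizing laws" replaced by "laws satisfying A($M$)", for any sufficiently large constant $M=M(\kappa)$.*

## 4 Conclusion

With uniform sampling in subregions, and within a constant factor, Assumption 1 of BASSO is compatible with linear cost below condition number $3+2\sqrt2$ and incompatible with it above. A subexponential number of axis-parallel boxes is insufficient for every $\kappa>1$. These exponential costs occur on problems that finite differences solve in linear time. A theory of scalable branching search must therefore weaken the assumption, or allow evaluations that are exempt from it.

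Our positive result does not give $M=1$. Whether the exact assumption has the same threshold remains open, as does the behavior at $\kappa=\kappa_c$.

## Appendix A: Quoted Results

**(F1) Extension [14].** Let $h:E\to\mathbb R$ and $g:E\to\mathbb R^d$, with $E\subseteq\mathbb R^d$. Suppose that, for all $x,x'\in E$,
$$h(x')\le h(x)+\tfrac12(g(x)+g(x'))\cdot(x'-x)+\tfrac\eta4|x-x'|^2-\tfrac1{4\eta}|g(x)-g(x')|^2.$$
Then $h$ extends to $\mathbb R^d$ with an $\eta$-Lipschitz gradient that equals $g$ on $E$.

**(F2) Caffarelli's theorem [15].** Suppose $\nabla^2\Phi\preceq bI$ and $\nabla^2\Psi\succeq aI$, with $a>0$. The optimal transport map from the probability measure $e^{-\Phi}$ to the probability measure $e^{-\Psi}$ is the gradient of a convex function and is $\sqrt{b/a}$-Lipschitz.

**(F3) Helffer–Sjöstrand and Poincaré [16].** Let $\pi\propto e^{-\Phi}$, where $\Phi$ is smooth, has bounded derivatives of every order at least two, and satisfies $\nabla^2\Phi\succeq aI$ with $a>0$. There is a vector field $w\in H^1(\pi)$ such that
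$$E\operatorname{tr}(\nabla w^\top\nabla\psi)+E[\psi\cdot\nabla^2\Phi\,w]=E[\psi\cdot x]$$
for all vector fields $\psi\in H^1(\pi)$. For all scalar $g\in H^1(\pi)$, we have $\operatorname{Cov}(g,f_0)=E[\nabla g\cdot w]$ and $\operatorname{Var}g\le a^{-1}E|\nabla g|^2$.

**(F4) Variance of the potential [17].** If $X$ has a log-concave density $e^{-\Phi}$ on $\mathbb R^d$, where $\Phi$ may take the value $+\infty$, then $\operatorname{Var}\Phi(X)\le d$.

**(F5) One-dimensional facts [18].** Let $Y$ have a log-concave density $p$ and standard deviation $\sigma$. Then $1/(\sqrt{12}\,\sigma)\le\max p\le1/\sigma$. Every mode is within $\sqrt3\,\sigma$ of the mean, and each side of the mean has probability at least $1/e$. Since hazard rates are monotone,
$$p(u)\ge(\max p)\min\{P(Y\le u),P(Y\ge u)\}.$$

**(F6) Concentration [19].** A centered 1-Lipschitz function of a uniform point of the unit ball has subgaussian norm $O(d^{-1/2})$. The subexponential norm of a product is at most the product of the subgaussian norms of its two factors.
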